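# A SHORT CONVERGENCE PROOF FOR DARVAY'S WEIGHTED-PATH-FOLLOWING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2002 Darvay proposed a weighted-path-following algorithm for linear optimization (LO), based on the square root function, and bounded its number of iterations for a strictly feasible starting point and a constraint matrix of full row rank. His analysis takes five lemmas and relies on a continuity argument and on quadratic convergence. We prove the same bound, under the same assumptions, with one lemma and one induction. After scaling, the target is the arithmetic mean of the new primal and dual vectors, and the point actually reached is their geometric mean. Comparing the two means shows that a step toward a nearby target is strictly feasible, controls the duality gap, and at least halves the distance to the target. The proof covers every dimension and also admits a larger update parameter.

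*Mathematics Subject Classification.* 90C05, 90C51.

## 1. Introduction

This paper concerns the analysis of a primal-dual interior point method (IPM). The theory of IPMs, which goes back to Karmarkar [5], is presented in the books [10, 11]. Weighted-path-following methods belong to the target-following framework of Jansen et al. [4], and they may start at any strictly feasible point. Darvay [2] obtained such a method by taking square roots in the equation of the path before linearizing it. The version for the central path appears in [3], and Achache [1] carried the weighted method over to linear complementarity problems.

Our aim is a simpler proof of the main result of [2], Theorem 4.6. The original proof obtains positivity by following the Newton step along a line segment. It then bounds the smallest coordinate of the new point, deduces quadratic convergence, and treats the duality gap and the update of the target in further lemmas. The continuity argument and the quadratic estimate remain in use; see the recent and more general analysis of Lee and Yun [6]. We need neither.

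Several ingredients of our proof are known. The scaling and the norm identity of Section 2 are standard [4, 10], and they occur in [2] together with the formula for the product of the new iterates. Permenter [9, Lemma 3.3] reads feasibility and the duality gap from a factorization like (4) below, for a log-domain method that follows the central path and updates its iterates differently. A related factorization is used for a modified Newton step by Ma, Végh and Vladu [7, Section 3.1]. For the classical direction, Mehlhorn and Saxena [8, Claim 5] replace continuity by a sign argument. Our contribution is to keep Darvay's step in factored form and to observe that a linear, coordinatewise estimate then carries the whole analysis.

We work with the pair of problems

$$
(P)\quad \min\{c^Tx:\ Ax=b,\ x\ge 0\},\qquad\qquad
(D)\quad \max\{b^Ty:\ A^Ty+s=c,\ s\ge 0\},
$$

where $A\in\mathbb R^{m\times n}$ has rank $m$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. A triple $(x,y,s)$ is *strictly feasible* if it satisfies both equations and $x,s>0$. Its duality gap is $c^Tx-b^Ty=x^Ts$.

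**Assumption 1 (Interior point condition).** A strictly feasible triple $(x^0,y^0,s^0)$ is given.

Products, quotients, square roots, absolute values and inequalities of vectors are taken coordinatewise. We write $\min(w)$ and $\max(w)$ for the smallest and largest coordinates of $w$, $\|\cdot\|$ for the Euclidean norm, and $\log$ for the natural logarithm. For a *target* $w>0$, the method seeks an approximate solution with $x,s>0$ of

$$
Ax=b,\qquad A^Ty+s=c,\qquad \sqrt{xs}=w. \tag{1}
$$

## 2. Search Directions

In this section we recall the direction of [2] and write the full step in factored form. Let $(x,y,s)$ be strictly feasible, let $w>0$, and put

$$
v=\sqrt{xs},\qquad d=\sqrt{x/s},\qquad\text{so that}\qquad d^{-1}x=ds=v.
$$

The Newton system for (1) is

$$
A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad d^{-1}\Delta x+d\,\Delta s=2(w-v). \tag{2}
$$

It says that $d_x=d^{-1}\Delta x$ and $d_s=d\,\Delta s$ are the components of $2(w-v)$ in the null space and the row space of $A\,\mathrm{diag}(d)$. These spaces are orthogonal complements and $A$ has rank $m$, so (2) has exactly one solution. Let $q=(d_x-d_s)/2$. Since $d_x^Td_s=0$, we have $\|d_x-d_s\|=\|d_x+d_s\|$, that is,

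$$
\|q\|=\|w-v\|. \tag{3}
$$

The full step $(x_+,y_+,s_+)=(x+\Delta x,\,y+\Delta y,\,s+\Delta s)$ preserves the two linear equations in (1). The vectors $d^{-1}x_+=v+d_x$ and $ds_+=v+d_s$ have sum $2w$ and difference $2q$. Hence

$$
x_+=d\,(w+q),\qquad s_+=d^{-1}(w-q). \tag{4}
$$

Thus $w$ is the arithmetic mean of $d^{-1}x_+$ and $ds_+$. When both are positive, $v_+=\sqrt{x_+s_+}$ is their geometric mean.

## 3. The Algorithm

The algorithm shrinks the target by a fixed factor and takes one full step toward it. Let $w^0=\sqrt{x^0s^0}$, and define

$$
\sigma_c(w^0)=\left(\frac{\max(w^0)}{\min(w^0)}\right)^2,\qquad \rho=\frac{\|w^0\|}{\min(w^0)}.
$$

The first quantity is the one used in [2], while ratios like the second are familiar from target-following methods [4, 10]. From $\min(w^0)\le\|w^0\|\le\sqrt n\,\max(w^0)$ we get

$$
1\le\rho\le\sqrt{\sigma_c(w^0)\,n}. \tag{5}
$$

**Algorithm 3.1** (Darvay [2]). *The input consists of the triple in Assumption 1, an accuracy $\epsilon>0$, and an update parameter $\theta\in(0,1)$, whose default value is $1/\big(5\sqrt{\sigma_c(w^0)n}\big)$.*

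> **begin**
> &emsp; $(x,y,s):=(x^0,y^0,s^0)$; $\ w:=w^0$;
> &emsp; **while** $x^Ts>\epsilon$ **do begin**
> &emsp;&emsp; $w:=(1-\theta)w$;
> &emsp;&emsp; solve (2) and set $(x,y,s):=(x_+,y_+,s_+)$;
> &emsp; **end**
> **end.**

No iteration is performed if $\epsilon\ge (x^0)^Ts^0$, so we leave this case aside.

## 4. Convergence Analysis

The following lemma contains everything we need to know about a single step.

**Lemma 4.1.** *Let $(x,y,s)$ be strictly feasible, and let $w>0$ satisfy $\|w-v\|\le\frac45\min(w)$. Then $(x_+,y_+,s_+)$ is strictly feasible, and*

$$
v_+\le w,\qquad \|w-v_+\|\le\tfrac12\|w-v\|.
$$

**Proof:** By (3) we have $|q|\le\frac45w$, so (4) gives $x_+>0$, $s_+>0$ and $v_+^2=w^2-q^2$. The inequality $|q|\le\frac45w$ also gives $w|q|\ge\frac54q^2$, and therefore

$$
\left(w-\tfrac12|q|\right)^2\le w^2-q^2\le w^2 .
$$

Taking square roots, we find $0\le w-v_+\le\frac12|q|$. Now take norms and use (3). ■

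An induction on the iterations now yields the complexity bound. The last assertion of the theorem is Theorem 4.6 of [2].

**Theorem 4.2.** *Let $A$ have rank $m$, let $(x^0,y^0,s^0)$ be strictly feasible, and let $0<\epsilon<(x^0)^Ts^0$. If $0<\theta\le 1/(3\rho)$, then all iterates of Algorithm 3.1 are strictly feasible, and the algorithm stops with $x^Ts\le\epsilon$ after at most*

$$
\left\lceil\frac1{2\theta}\log\frac{(x^0)^Ts^0}{\epsilon}\right\rceil \tag{6}
$$

*iterations. In particular, for $\theta=1/\big(5\sqrt{\sigma_c(w^0)n}\big)$ the number of iterations is at most*

$$
\left\lceil\frac52\sqrt{\sigma_c(w^0)\,n}\,\log\frac{(x^0)^Ts^0}{\epsilon}\right\rceil .
$$

**Proof:** Let $(x^k,y^k,s^k)$ be the $k$-th iterate, $v^k=\sqrt{x^ks^k}$ and $w^k=(1-\theta)^kw^0$. We show by induction that this iterate is strictly feasible and that

$$
v^k\le w^k,\qquad \|w^k-v^k\|\le\tfrac25\min(w^k). \tag{7}
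$$

This holds for $k=0$, because $v^0=w^0$. Suppose it holds for $k$. Then

$$
w^{k+1}-v^k=(w^k-v^k)-\theta w^k
$$

is a difference of two nonnegative vectors, so its squared norm is at most the sum of their squared norms. Moreover, $\theta\|w^k\|=\theta\rho\min(w^k)\le\frac13\min(w^k)$, and $1-\theta\ge\frac23$ by (5). Hence

$$
\|w^{k+1}-v^k\|\le\sqrt{\tfrac4{25}+\tfrac19}\;\min(w^k)\le\tfrac8{15}\min(w^k)\le\tfrac45\min(w^{k+1}).
$$

Lemma 4.1, applied with the target $w^{k+1}$, gives strict feasibility and (7) for $k+1$.

By the first inequality in (7),

$$
(x^k)^Ts^k=\|v^k\|^2\le\|w^k\|^2=(1-\theta)^{2k}(x^0)^Ts^0\le e^{-2\theta k}(x^0)^Ts^0 ,
$$

and the right-hand side is at most $\epsilon$ once $k$ reaches (6). Finally, the default value of $\theta$ is at most $1/(5\rho)$ by (5), so it is admissible. ■

## 5. Conclusion

We have proved Darvay's iteration bound from the factorization (4) and the scalar inequality

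$$
1-\tfrac t2\le\sqrt{1-t^2}\le1\qquad\left(0\le t\le\tfrac45\right).
$$

These two facts replace the separate lemmas of [2] on feasibility, quadratic convergence and the duality gap. The argument is valid for every $n\ge1$, whereas Lemma 4.4 of [2], on which the original proof depends, assumes $n\ge4$.

Under the assumptions of Theorem 4.2 one may also take $\theta=1/(3\rho)$. The algorithm then needs at most

$$
\left\lceil\frac32\sqrt{\frac{(x^0)^Ts^0}{\min(x^0s^0)}}\;\log\frac{(x^0)^Ts^0}{\epsilon}\right\rceil
$$

iterations. Compared with [2], the constant $\frac52$ becomes $\frac32$, and the largest of the products $x_i^0s_i^0$ is replaced by their average.

## References

[1] M. Achache. A weighted-path-following method for the linear complementarity problem. *Studia Universitatis Babeş-Bolyai, Series Informatica*, 49:61–73, 2004.

[2] Zs. Darvay. A weighted-path-following method for linear optimization. *Studia Universitatis Babeş-Bolyai, Series Informatica*, 47(2):3–12, 2002.

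[3] Zs. Darvay. New interior point algorithms in linear programming. *Advanced Modeling and Optimization*, 5(1):51–92, 2003.

[4] B. Jansen, C. Roos, T. Terlaky, and J.-Ph. Vial. Primal-dual target-following algorithms for linear programming. *Annals of Operations Research*, 62:197–231, 1996.

[5] N.K. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4:373–395, 1984.

[6] J. Lee and S. Yun. Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations. Preprint, arXiv:2612.43763.

[7] H. Ma, L.A. Végh, and A. Vladu. Newton steps are faster for linear complementarity problems. Preprint, arXiv:2611.07815, 2026.

[8] K. Mehlhorn and S. Saxena. A still simpler way of introducing the interior-point method for linear programming. arXiv:1510.03339, 2015.

[9] F. Permenter. Log-domain interior-point methods for convex quadratic programming. arXiv:2212.02294, 2022.

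[10] C. Roos, T. Terlaky, and J.-Ph. Vial. *Theory and Algorithms for Linear Optimization. An Interior Point Approach*. John Wiley & Sons, Chichester, UK, 1997.

[11] S.J. Wright. *Primal-Dual Interior-Point Methods*. SIAM, Philadelphia, USA, 1997.
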